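# Optimal Iteration Counts of the GPMHSS Method with Variable Auxiliary Matrices

Claude

*Autonomous unpublished manuscript*

The generalized preconditioned MHSS (GPMHSS) method solves $(W+iT)x=b$, with $W$ real symmetric positive definite and $T$ real symmetric positive semidefinite, by means of two auxiliary matrices. We determine how fast it can converge when these matrices may be dense and may change at every step, independently of the initial error. For every such system and every tolerance in a weighted residual norm, the least number of steps lies between an explicit harmonic mean and 21 times that mean. The infimum of the convergence factors of periodic schemes is exactly $(\det W\det T/|\det(W+iT)|^2)^{1/n}$, where $n$ is the order of the system. If $T$ has nullity $r\ge1$, the shortest terminating scheme has exactly $2\lceil n/r\rceil-1$ steps. For fixed auxiliary matrices, the average contraction over $k$ steps improves on the best one-step contraction by a factor of at most $16k^2$, and examples attain the order $k^2$.

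## 1. Introduction

We are concerned with the linear system

$$Ax=b,\qquad A=W+iT\in\mathbb C^{n\times n},\tag{1}$$

where $W$ and $T$ are real symmetric, $W\succ0$, and $T\succeq0$. Such systems occur, for instance, in structural dynamics and eddy current computations. Starting from the Hermitian and skew-Hermitian splitting [1], Bai, Benzi, and Chen derived the MHSS [2] and PMHSS [3] methods, whose subsystems are real and positive definite. Li, Liang, and Wu [4] gave each half-step its own auxiliary matrix. We state their method with the parameters absorbed into the matrices, and we let the matrices depend on the step.

*The GPMHSS Method.* Given $x^{(0)}\in\mathbb C^n$, solve for $k=1,2,\dots$

$$\begin{aligned}(P^{(k)}+W)x^{(k-1/2)}&=(P^{(k)}-iT)x^{(k-1)}+b,\\(Q^{(k)}+T)x^{(k)}&=(Q^{(k)}+iW)x^{(k-1/2)}-ib.\end{aligned}\tag{2}$$

Each pair $(P^{(k)},Q^{(k)})$ must be *admissible*, that is, real symmetric with $P^{(k)}\succeq0$ and $Q^{(k)}\succ0$.

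The method of [4] is the stationary case $(P,Q)=(\alpha P_1,\beta P_2)$. A step with the pair $(P,Q)$ multiplies the error by

$$M=(Q+T)^{-1}(Q+iW)(P+W)^{-1}(P-iT).\tag{3}$$

Earlier analyses give upper bounds for the spectral radius $\rho(M)$. The pair $(W,W)$ gives $\rho(M)\le\sqrt2/2$ [3, 5]. The pair $(T,W)$, suggested in [4] and analyzed as the CRI method in [6], gives $\rho(M)\le1/2$. Lopsided and two-parameter choices are treated in [7, 8]. The general upper bound in [4, Theorem 2] is never below $\sqrt2/2$, and the selection of the auxiliary matrices is left there as an open problem. We ask what the best possible selection can achieve.

Errors are measured by the weighted residual norm $\|e\|_\star=\|W^{-1/2}Ae\|_2$ and its induced matrix norm. For $0<\varepsilon<1$, let $N(\varepsilon)$ be the least $k$ for which some admissible pairs give $\|M_k\cdots M_1\|_\star\le\varepsilon$. The pairs may depend on $W$, $T$, and $\varepsilon$, but they must serve all initial errors. No extrapolation or Krylov acceleration is applied.

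Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $W^{-1}T$, and put

$$d_j=\frac{\mu_j}{1+\mu_j^2},\qquad \nu_j=\frac{\log\varepsilon}{\log d_j}\quad(\nu_j=0\text{ if }d_j=0).\tag{4}$$

We number them so that $1/2\ge d_1\ge\dots\ge d_n\ge0$. For $q\ge1$, define

$$H_q=\Bigg(\frac1n\sum_{j=1}^n\frac1{\max\{q,\nu_j\}}\Bigg)^{-1},\qquad G=\Bigg(\prod_{j=1}^nd_j\Bigg)^{1/n}=\left(\frac{\det W\det T}{|\det A|^2}\right)^{1/n}.\tag{5}$$

Auxiliary matrices that are linear combinations of $W$ and $T$ need at least $\max_j\nu_j$ steps. Our main result is that the best variable auxiliary matrices replace this maximum by a harmonic mean:

$$H_1\le N(\varepsilon)\le21H_1.\tag{6}$$

We also show that $G$ is the exact infimum of the convergence factors of periodic schemes, and we find the exact termination length when $T$ is singular. A separate bound shows that stationary schemes cannot in general come within a constant factor of (6). Our constructions use the eigenvectors of $W^{-1}T$. They establish the limits of (2) and are not proposed as practical solvers.

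Two ideas are borrowed. Approaching a determinant bound by exchanging slowly and rapidly contracted directions is a known mechanism in the theory of the lower spectral radius; see Bochi and Morris [9]. Our ordering of the exchanges resembles the level algorithm for scheduling on machines of different speeds [10]. The new ingredient is that (2) can itself perform such an exchange in three steps, with no net error growth, for any two eigenvalues.

The rest of the paper has five parts. Section 2 proves the lower bounds, and Section 3 constructs schemes that match them. Section 4 treats fixed auxiliary matrices. Section 5 applies the results to two model problems, and Section 6 concludes.

## 2. Lower Bounds for the GPMHSS Method

This section bounds the singular values of one step and then passes to products.

Choose a real $Z$ with $Z^\top WZ=I$ and $Z^\top TZ$ diagonal. Applying this congruence to $W,T,P,Q$ replaces $M$ by $Z^{-1}MZ$ and preserves admissibility and the induced norm. In all proofs we therefore assume

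$$W=I,\qquad T=\operatorname{diag}(\mu_1,\dots,\mu_n).$$

Put $\Gamma=(I+T^2)^{1/2}$, $U=A\Gamma^{-1}$, and $D=\operatorname{diag}(d_j)$. Then $U$ is diagonal and unitary, $A^{-1}=\Gamma^{-2}-iD$, and $\|e\|_\star=\|\Gamma e\|_2$. With $X=(P+I)^{-1}$ and $Y=(Q+T)^{-1}$, formula (3) becomes

$$M=(I+iYA)(I-XA)=(A^{-1}+iY)A(A^{-1}-X)A.$$

Hence $\widehat M=\Gamma M\Gamma^{-1}$ factors as

$$\widehat M=(I+iK)F,\qquad F=U(S-iD)U,\tag{7}$$

where $K=\Gamma Y\Gamma-T$ and $S=\Gamma^{-2}-X$ are real symmetric. Moreover, $\|M_k\cdots M_1\|_\star=\|\widehat M_k\cdots\widehat M_1\|_2$.

Singular values $\sigma_j$ are listed in decreasing order. The first lemma uses the argument of Fan and Hoffman [11].

**Lemma 1.** *Every admissible pair satisfies $\sigma_j(\widehat M)\ge d_j$ for $j=1,\dots,n$.*

*Proof.* Since $(I+iK)^*(I+iK)=I+K^2\succeq I$, we have $\sigma_j(\widehat M)\ge\sigma_j(S-iD)$. A unit vector $x$ supported on the first $j$ coordinates satisfies

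$$\|(S-iD)x\|_2\ge|\operatorname{Im}x^*(S-iD)x|=x^*Dx\ge d_j.$$

The max–min principle completes the proof. □

Fix $\varepsilon\in(0,1)$ and define

$$\Phi(B)=\sum_{j=1}^n\varphi(\sigma_j(B)),\qquad\varphi(\sigma)=\min\Big\{1,\max\Big\{0,\frac{\log\sigma}{\log\varepsilon}\Big\}\Big\},\quad\varphi(0)=1.$$

The function $\varphi$ is nonincreasing and gives no credit for contraction beyond $\varepsilon$. The next lemma is a multiplicative inequality of Rotfel'd type (compare [12]); we include a proof.

**Lemma 2.** *For all $B,B'\in\mathbb C^{n\times n}$, $\Phi(BB')\le\Phi(B)+\Phi(B')$.*

*Proof.* Replace by 1 all singular values of $B$ and $B'$ that exceed 1. This leaves the right side unchanged. It multiplies $BB'$ by contractions on the left and right, so it does not decrease the left side. We may thus assume that $B$ and $B'$ are contractions.

For a subspace $\mathcal V$, let $v(B,\mathcal V)$ be the product of the singular values of $B|_{\mathcal V}$. Its maximum over subspaces of dimension $m$ is $\sigma_1(B)\cdots\sigma_m(B)$. Therefore

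$$\Phi(B)=\min_{\mathcal V}\Big\{\operatorname{codim}\mathcal V+\frac{\log v(B,\mathcal V)}{\log\varepsilon}\Big\},\tag{8}$$

where the expression is $+\infty$ if $v=0$. For $\mathcal V_0\subset\mathcal V$, Fischer's inequality for Gram determinants gives

$$v(B,\mathcal V)\le v(B,\mathcal V_0)\,v(B,\mathcal V\ominus\mathcal V_0)\le v(B,\mathcal V_0).$$

Let $\mathcal V$ and $\mathcal V'$ attain (8) for $B$ and $B'$, and take $\mathcal V_0=\{x\in\mathcal V':B'x\in\mathcal V\}$. Then $\operatorname{codim}\mathcal V_0\le\operatorname{codim}\mathcal V+\operatorname{codim}\mathcal V'$. Since $B'$ is injective on $\mathcal V'$,

$$v(BB',\mathcal V_0)=v(B,B'\mathcal V_0)\,v(B',\mathcal V_0)\ge v(B,\mathcal V)\,v(B',\mathcal V').$$

Inserting $\mathcal V_0$ in (8) for $BB'$ proves the claim. □

The two lemmas yield the lower half of (6).

**Theorem 3.** *Let $A$ be as in (1) and $0<\varepsilon<1$. Then $N(\varepsilon)\ge H_1$. Moreover, any $k$ admissible pairs satisfy $\rho(M_k\cdots M_1)\ge G^k$.*

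*Proof.* By Lemma 1, each step has $\Phi(\widehat M)\le\sum_j\varphi(d_j)=n/H_1$. A product of norm at most $\varepsilon$ has $\Phi=n$. If it has $k$ factors, Lemma 2 gives $n\le kn/H_1$. Lemma 1 also gives $|\det M|\ge G^n$, which proves the second assertion. □

We add three comments on these bounds.

(i) Suppose that all auxiliary matrices are real linear combinations of $W$ and $T$, as in the GPMHSS experiments of [4]. Then every $\widehat M$ is diagonal. Lemma 1, applied to the first coordinate alone, gives $\rho(M_k\cdots M_1)\ge d_1^k$. Such schemes need at least $\nu_1=\max_j\nu_j$ steps.

(ii) If $P=Q$, as in PMHSS, then $|\det M|\ge2^{-n}$, because $|1\pm it|\ge(1+t)/\sqrt2$ for $t\ge0$. Thus PMHSS cannot have a convergence factor below $1/2$, even with variable matrices. In contrast, $G\le d_1\le1/2$, and $G=1/2$ only when $W=T$.

(iii) The proofs use only that $X$ and $Y$ are Hermitian. Theorem 3 therefore covers inexact iterations whose inner solvers apply a Hermitian approximate inverse to the residual, such as a prescribed number of Chebyshev steps. It does not cover inner CG iterations, which are nonlinear in the residual.

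## 3. The Nonstationary GPMHSS Iteration

We now show that Theorem 3 is essentially attained. For $Y\succ0$, the condition $Y^{-1}-T\succ0$ is equivalent to $T^{1/2}YT^{1/2}\prec I$. Hence the positive definite pairs $(P,Q)$ correspond exactly to the real symmetric $(X,K)$ for which all of the inequalities

$$0\preceq X\preceq I,\qquad K+T\succeq0,\qquad T^{1/2}KT^{1/2}\preceq I\tag{9}$$

are strict.

We call (7) a *limit step* if $(X,K)$ satisfies (9). Convex combinations with a strictly feasible point show that every limit step is a limit of steps with positive definite pairs. The matrices $X$ and $K$ can be chosen independently, and a direct sum of limit steps on disjoint sets of coordinates is a limit step. We use four choices.

(a) $X=\Gamma^{-2}$ gives $F=\Delta:=-iU^2D$, a diagonal matrix with entries of modulus $d_j$. With $K=0$, the whole step is $\Delta$. For $T\succ0$ this is the pair $(TW^{-1}T,\,WT^{-1}W)$.

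(b) $X=I/2$, that is, $P=W$, gives $F=I/2$.

(c) The pair $(T,W)$ multiplies coordinate $j$ by $2\mu_j/(1+\mu_j)^2$.

(d) $X=0$ and $K=-T$ give the identity step.

By (a) and Lemma 1, the best one-step contraction is $\inf\|M\|_\star=d_1$. To do better over many steps, we move large error components to coordinates where $d_j$ is small.

**Lemma 4.** *Let $w\in\mathbb R^n$ have positive entries, and let $w'$ be any rearrangement of $w$. There is a product $B$ of six limit steps with*

$$\|\operatorname{diag}(w')^{-1}B\operatorname{diag}(w)\|_2<1.\tag{10}$$

*Proof.* Every permutation is a product of two involutions, so it suffices to handle an involution in three steps. On its fixed coordinates we use $\Delta^3$. It remains to treat one transposed pair. For this proof only, label its coordinates 1 and 2 so that $w_1\ge w_2$; no order of $d_1,d_2$ is assumed. Put

$$\tau=\frac{2\mu_1}{(1+\mu_1)^2}\le\frac12,\qquad c=\frac2{(1+\mu_1)^2},\qquad c'=\tau\mu_1.$$

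Then $c+c'\le2$ and $(c+c')d_1=\tau$. The interval $[c-\mu_2,\ \mu_2^{-1}-c']$, with $0^{-1}=\infty$, is nonempty because $\mu_2+\mu_2^{-1}\ge2$. Let $\kappa$ be its point nearest to zero, and set

$$K=\begin{pmatrix}0&\sqrt\tau\\\sqrt\tau&\kappa\end{pmatrix}.$$

The inequalities $\kappa+\mu_2\ge c>0$ and $\mu_1(\kappa+\mu_2)\ge\tau$ give $K+T\succeq0$. The inequality $\mu_2(\kappa+c')\le1$ gives $T^{1/2}KT^{1/2}\preceq I$. Thus $K$ satisfies (9).

We claim that

$$\kappa^2d_1\le1,\qquad\kappa^2d_2\le1.\tag{11}$$

Since $|\kappa|\le c+c'\le2$, we have $\kappa^2d_1\le2\tau\le1$. If $\kappa\ne0$, then $|\kappa|\le2-s$ for $s=\mu_2$ or for $s=\mu_2^{-1}$, and in either case $d_2=s/(1+s^2)$. So we need $s(2-s)^2\le1+s^2$ on $[0,2]$. This is clear for $s\ge1$. For $s\le1$ the difference of the two sides is $(1-2s)^2+s^2(1-s)\ge0$. This proves (11).

Now take the following three steps in order: $(I+iK)\Delta$ from (a), $\operatorname{diag}(\tau,1)$ from (c) and (d), and $(I+iK)/2$ from (b). Their product is

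$$B=\frac12\begin{pmatrix}0&i\sqrt\tau\,(1+\tau+i\kappa)\\i\sqrt\tau\,(1+\tau+i\kappa)&(1+i\kappa)^2-\tau^2\end{pmatrix}\Delta.\tag{12}$$

From (11) and $\tau,d_1,d_2\le1/2$, we obtain

$$|B_{12}|^2,\ |B_{21}|^2\le\frac18\Big(\frac9{16}+\frac12\Big)=\frac{17}{128},\qquad|B_{22}|\le\frac12\Big(\frac58+1\Big)=\frac{13}{16}.$$

Because $B_{11}=0$,

$$\operatorname{diag}(w_2,w_1)^{-1}B\operatorname{diag}(w_1,w_2)=\begin{pmatrix}0&B_{12}\\B_{21}&B_{22}w_2/w_1\end{pmatrix}.$$

By entrywise domination, its norm is at most the positive root of $\lambda^2-\frac{13}{16}\lambda-\frac{17}{128}$. This polynomial equals $7/128>0$ at $\lambda=1$, so the root is less than 1. □

**Theorem 5.** *Let $A$ be as in (1) and $0<\varepsilon<1$. For every integer $L\ge1$ and every real $q\ge1$,*

$$N(\varepsilon)\le(L+6)\left\lceil\Big(\frac1L+\frac1q\Big)H_q\right\rceil,\tag{13}$$

*and positive definite pairs suffice. In particular, $H_1\le N(\varepsilon)\le7\lceil2H_1\rceil\le21H_1$.*

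*Proof.* Put $a_j=L/\max\{q,\nu_j\}$. Then $0<a_j\le L/q$ and $d_j^L\le\varepsilon^{a_j}$, and the mean of the $a_j$ is $L/H_q$. We build a product $B$ of limit steps and a vector $t\in\mathbb R^n$ such that

$$\|\operatorname{diag}(\varepsilon^{-t_j})B\|_2\le1,\qquad\max_jt_j-\min_jt_j\le L/q.\tag{14}$$

Initially $B=I$ and $t=0$. Each round has two parts. First, use Lemma 4 with $w_j=\varepsilon^{t_j}$ to rearrange $t$ so that $(t_j-t_l)(a_j-a_l)\le0$ for all $j,l$. Second, multiply $B$ on the left by $\Delta^L$ and replace $t$ by $t+a$.

Both parts preserve the first inequality in (14), and (10) makes it strict. The second inequality is preserved because the opposite ordering gives

$$|(t_j+a_j)-(t_l+a_l)|\le\max\{|t_j-t_l|,\,|a_j-a_l|\}\le L/q.$$

After $\lceil(1/L+1/q)H_q\rceil$ rounds, the mean of $t$ is at least $1+L/q$. Hence every $t_j\ge1$, and $\|B\|_2<\varepsilon$. This strict inequality persists when the limit steps are replaced by sufficiently close steps with positive definite pairs. Each round has $L+6$ steps, which proves (13). The last assertion follows from $L=q=1$, $H_1\ge1$, and Theorem 3. □

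Long rounds make the cost of the exchanges negligible.

**Corollary 6.** *For $A$ as in (1),*

$$\inf\rho(M_k\cdots M_1)^{1/k}=G,\tag{15}$$

*where the infimum is over all $k\ge1$ and all admissible pairs. If $T\succ0$ and $\varepsilon\le d_n$, then*

$$N(\varepsilon)=\big(1+O(\nu_n^{-1/2})\big)\frac{\log\varepsilon}{\log G},\tag{16}$$

*with an absolute implied constant.*

*Proof.* Let $T\succ0$ and $\varepsilon\le d_n$, and take $q=\nu_n\ge1$. Then $H_q=H_1=\log\varepsilon/\log G\ge q$. Theorem 3 and (13) with $L=\lceil\sqrt q\rceil$ give (16).

The infimum in (15) lies between $G$ and $\varepsilon^{1/N(\varepsilon)}$. If $T\succ0$, the latter tends to $G$ as $\varepsilon\to0$, by (16). If $T$ is singular, then $H_1\le n$, so $N(\varepsilon)$ is bounded and $\varepsilon^{1/N(\varepsilon)}\to0=G$. □

For singular $T$, the count at tolerance zero can be found exactly.

**Theorem 7.** *Let $A$ be as in (1) with $r=\dim\ker T\ge1$. The least $k$ for which admissible pairs give $M_k\cdots M_1=0$ is $2\lceil n/r\rceil-1$. It is attained with $P^{(j)}=0$ for odd $j$ and $P^{(j)}=W$ for even $j$.*

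*Proof.* Suppose $Fx=0$ in (7). Then $(Ux)^*D(Ux)=0$, so $x\in\ker T$, $Ux=x$, and $Sx=0$. Consequently $F^*x=0$. Thus $\ker\widehat M=\ker F$ lies in $\ker T$ and is orthogonal to $\operatorname{ran}F$. If $y\in\operatorname{ran}F$ and $(I+iK)y\in\ker F$, then $\|y\|_2^2=\operatorname{Re}y^*(I+iK)y=0$. Hence $\operatorname{ran}\widehat M\cap\ker\widehat M=\{0\}$.

For two consecutive steps it follows that

$$\dim\ker(\widehat M'\widehat M)=\dim\ker\widehat M+\dim(\operatorname{ran}\widehat M\cap\ker\widehat M')\le r,$$

since the two subspaces on the right lie in $\ker T$ and meet trivially. A product of $k$ steps therefore has nullity at most $r\lceil k/2\rceil$. If it vanishes, then $k\ge2\lceil n/r\rceil-1$.

For the construction, split the $n-r$ coordinates with $\mu_j>0$ into $\lceil n/r\rceil-1$ groups of size at most $r$. In steps $2g-1$ and $2g$, match the coordinates of group $g$ with distinct coordinates of $\ker T$. On a matched pair with $T=\operatorname{diag}(0,\mu)$, take

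$$Q=\begin{pmatrix}\mu&-\sqrt{1+\mu^2}\\-\sqrt{1+\mu^2}&\mu+2/\mu\end{pmatrix},\qquad\text{which gives}\qquad K=\begin{pmatrix}2/\mu&1\\1&0\end{pmatrix}.$$

This block is positive definite, since $\mu>0$ and its determinant is 1. On the other coordinates take $Q=I$.

In odd steps, $P=0$ gives a diagonal factor $F_0$ that vanishes on $\ker T$. In even steps, $F=I/2$. The $(2,2)$ entry of $(I+iK)^2$ is zero, so $F_0\cdot\frac12(I+iK)^2F_0$ vanishes on each matched pair. Thus the error vanishes on group $g$ after the first half of step $2g+1$. All later factors act diagonally on that group, so it stays zero. After step $2\lceil n/r\rceil-1$, the whole error is zero. □

## 4. The Stationary GPMHSS Iteration

For a fixed pair, as in [4], there is a further obstruction, and it does not depend on $n$. It comes from an estimate for the resolvent of $M$ on the negative real axis. For the general relation between resolvents and superlinear convergence, see [13].

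**Lemma 8.** *For every admissible pair, every $z\ge0$, and every $w\in\mathbb C^n$,*

$$(1+z)\,w^*Tw\le\|(I+zM)w\|_\star^2.\tag{17}$$

*Proof.* Let $y=(P+I)^{-1}(P-iT)w$, $x=Mw$, and $u=w+zx$. The two half-steps read $P(w-y)=y+iTw$ and $Q(y-x)=Tx-iy$. Therefore

$$\xi=(w-y)^*(y+iTw),\qquad\zeta=(y-x)^*(Tx-iy)$$

are real and nonnegative. Expanding gives

$$i\xi+z\zeta=iu^*y+y^*Tu-i(1+z)\|y\|_2^2-w^*Tw-z\,x^*Tx.$$

The imaginary and real parts of this identity are

$$\xi+(1+z)\|y\|_2^2=\operatorname{Re}y^*(I-iT)u,\qquad z\zeta+w^*Tw+z\,x^*Tx=\operatorname{Im}y^*(I+iT)u.$$

Both right sides are at most $\|y\|_2\|u\|_\star$. The first equation gives $\|y\|_2\le\|u\|_\star/(1+z)$, and the second then gives (17). □

We also use A. A. Markov's inequality [14]: a real polynomial of degree at most $m$ that is bounded in modulus by $c$ on $[0,z_0]$ has derivative bounded in modulus by $2m^2c/z_0$ there.

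**Theorem 9.** *Let $A$ be as in (1), let $M$ come from an admissible pair, and let $\|e\|_\star=1$. For every $k\ge1$,*

$$\|M^ke\|_\star\ge\left(\frac{e^*Te}{16k^2}\right)^k.\qquad\text{In particular,}\qquad\|M^k\|_\star^{1/k}\ge\frac{d_1}{16k^2}.\tag{18}$$

*Proof.* Take any $z_0>0$ with $z_0^k\|M^ke\|_\star\le1$, and put $w(z)=\sum_{j=0}^{k-1}(-zM)^je$. For $0\le z\le z_0$, the vector $(I+zM)w(z)=e-(-zM)^ke$ has norm at most 2. By Lemma 8, the real polynomial

$$g(z)=z\,w(z)^*Tw(z)$$

takes values in $[0,4]$ on $[0,z_0]$. Its degree is less than $2k$, and $g'(0)=e^*Te$. Markov's inequality for $g-2$ gives $e^*Te\le16k^2/z_0$.

Take $z_0=\|M^ke\|_\star^{-1/k}$, or let $z_0\to\infty$ if $M^ke=0$. This proves the first inequality. The second follows because $d_1$ is the maximum of $e^*Te$ over $\|e\|_\star=1$. □

The factor $k^2$ cannot be reduced in order. The example below is built from a discrete Volterra operator.

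**Theorem 10.** *For every $k\ge1$, there are a system (1) of order $2k$ with $T\succ0$ and a positive definite pair $(P,Q)$ such that $\|M^k\|_\star^{1/k}\le32d_1/k^2$.*

*Proof.* Let $\Sigma$ be the lower shift matrix of order $2k$. Then $C=(I-\Sigma)^{-1}$ is the lower triangular matrix of ones, and

$$\|C^{2k}\|_2\le\sum_{j=0}^{2k-1}\binom{2k+j-1}{j}=\frac12\binom{4k}{2k}\le\frac{16^k}{2\sqrt{2\pi k}}.\tag{19}$$

We have $C+C^\top=I+\mathbf1\mathbf1^\top$, and $C-C^\top$ anticommutes with reversal of the coordinates. Choose a real orthogonal $O$ whose first $k$ columns are even under reversal, beginning with $\mathbf1/\sqrt{2k}$, and whose last $k$ columns are odd. Then, for some real $k\times k$ matrix $R$,

$$2O^\top CO=E^{1/2}\begin{pmatrix}I&-R\\R^\top&I\end{pmatrix}E^{1/2},\qquad E=\operatorname{diag}(2k+1,1,\dots,1).\tag{20}$$

For small $\eta>0$, take $W=I$ and $T=\operatorname{diag}(\mu_j)$, with $\mu_j=\eta E_{jj}^2$ for $j\le k$ and $\mu_j=1/\eta$ for $j>k$. Set

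$$K=\begin{pmatrix}I&\sqrt2R\\\sqrt2R^\top&-I\end{pmatrix},\qquad X=D^{1/2}(T^{-1}-K)D^{1/2}.$$

Schur complements show that $K+T\succ0$ and $T^{-1}-K\succ0$ when $\eta$ is small. Since $I-X=D^{1/2}(K+T)D^{1/2}$, all inequalities in (9) are strict. Here $S=D^{1/2}KD^{1/2}$, so (7) becomes

$$\widehat M=-i\big[(I+iK)UD^{1/2}\big]^2.$$

As $\eta\to0$, we have $U\to\operatorname{diag}(I,iI)$ and $\eta^{-1/2}D^{1/2}\to E$. With $\Omega=\operatorname{diag}(I,e^{i\pi/4}I)$, equation (20) yields

$$\eta^{-1/2}\,\Omega^{-1}(I+iK)UD^{1/2}\Omega\longrightarrow(1+i)\begin{pmatrix}I&-R\\R^\top&I\end{pmatrix}E=2(1+i)E^{-1/2}O^\top COE^{1/2}.$$

By (19),

$$\lim_{\eta\to0}\eta^{-k}\|M^k\|_\star\le8^k\sqrt{2k+1}\,\|C^{2k}\|_2<128^k.$$

Since $d_1/\eta\to(2k+1)^2>4k^2$, every sufficiently small $\eta$ gives the claim. □

## 5. Examples

In this section the bounds are evaluated analytically for two model problems. Let $m\ge3$, $h=1/(m+1)$, $n=m^2$, and $V=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{m\times m}$.

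*Example 11.* Take $W=h^{-2}(I\otimes V+V\otimes I)$ and $T=\omega I$, with $\omega>0$ fixed. The eigenvalues of $W$ lie in $[8,8h^{-2}]$, and at least half of them are at least $4h^{-2}$. For small $h$, all $d_j$ are therefore at least $h^3$, and at least half are at most $h$. With $s=\log\varepsilon/\log h$, inequality (6) gives

$$\max\{1,s/3\}\le N(\varepsilon)\le42\max\{1,s\}.\tag{21}$$

The smallest eigenvalue of $W$ lies in $[8,2\pi^2]$, so $d_1$ stays bounded away from zero. At the tolerance $\varepsilon=h^2$, as $h\to0$, we obtain the following comparison.

| Auxiliary matrices | Number of steps | Source |
|---|---|---|
| Linear combinations of $W$ and $T$ | $\Omega(\log(1/h))$ | Comment (i) |
| Any fixed admissible pair | $\Omega(\log(1/h)/\log\log(1/h))$ | Theorem 9 |
| Best variable pairs | $O(1)$ | (21) |

Hence no stationary scheme stays within a constant factor of the optimum on this family.

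*Example 12* (see [2, 4]). Let $J$ have ones in positions $(1,m)$ and $(m,1)$ and zeros elsewhere, and put $V_c=V-J\succeq0$. The test problem of [4] is

$$T=I\otimes V+V\otimes I,\qquad W=10\,I\otimes V_c+(9V+V_c)\otimes I.$$

The matrix $W-10T=-10\,I\otimes J-J\otimes I$ has rank at most $4m$. Thus $d_j=10/101$ for all but at most $4m$ indices. The eigenvalues of $W$ and $T$ lie in $[h^2,80]$, so the remaining indices have $|\log d_j|=O(\log m)$. Consequently,

$$G=\frac{10}{101}\left(1+O\Big(\frac{\log m}{m}\Big)\right).$$

The GPMHSS spectral radii reported in [4] for $m\le32$ range from about $0.26$ to $0.55$. As $m\to\infty$, no choice of auxiliary matrices gives a limiting factor below $10/101\approx0.099$, and periodic choices approach this value.

## 6. Conclusion

For the systems (1), we have determined the least number of GPMHSS steps with variable auxiliary matrices to within a factor of 21, at every tolerance in the weighted residual norm. The optimal periodic convergence factor and, for singular $T$, the shortest termination length are known exactly. A fixed pair can improve on the best one-step contraction by at most order $k^2$ per step over $k$ steps, and this order is sharp over all systems. The lower bounds hold in particular for sparse auxiliary matrices. We have not determined how closely sparse or cheaply computed matrices can approach them.
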